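# A universal bound on the relaxation times of the scalar quasi-EA

Claude

*Autonomous unpublished manuscript*

**Abstract** The Quasi-EA simulates a diffusion by chaining the proposals of the Exact Algorithm and never rejecting them. We ask whether it can take longer than the diffusion to forget its starting point. For every positive recurrent scalar diffusion with unit volatility and locally integrable drift, and every step size $\Delta$, we prove that the relaxation time of the scheme exceeds that of the diffusion by at most $780\Delta$. The same bound holds for the time scales of all higher eigenvalues. It is optimal apart from the number 780, which can be lowered to 2 for non-increasing drifts. In two dimensions the statement fails: we construct a smooth gradient diffusion that has a spectral gap, while its Quasi-EA has none at any step size.

**Keywords** Simulation of SDEs · Biased Brownian motion · Spectral gap · Geometric ergodicity

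**Mathematics Subject Classification** 65C30 · 60J22 · 60J60

## 1 Introduction

This paper compares the long-run behaviour of a diffusion with that of the Quasi-EA, the scheme which Peluchetti, Roberts and Casella [14] obtained by accepting every proposal of the Exact Algorithm (EA) of [2]. Their coupling results concern a bounded time interval and a vanishing step size, under smoothness and growth conditions on the drift. We hold the step size fixed and ask whether omitting the rejection step can slow down the approach to equilibrium.

Let $\mathbb X$ be an open interval and let $\alpha$ be locally integrable on $\mathbb X$. Consider the diffusion

$$\mathrm dX_t=\alpha(X_t)\,\mathrm dt+\mathrm dB_t,\tag{1}$$

reflected at any endpoint of $\mathbb X$ that it can reach. Let $A$ be a primitive of $\alpha$, and put $\psi=e^A$ on $\mathbb X$ and $\psi=0$ elsewhere. Our only standing hypothesis is positive recurrence:

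- $(R)$ $\int\psi^2<\infty$.

One step of the Quasi-EA is a Biased Brownian Motion of duration $\Delta$. From $x$, its endpoint is drawn from

$$K(x,\mathrm dy)\propto\psi(y)\exp\left\{-\frac{(y-x)^2}{2\Delta}\right\}\mathrm dy,\tag{2}$$

and a Brownian bridge joins the two points. The chain $K$ is reversible, with an invariant law that depends on $\Delta$. Its relaxation time $\tau_1^\Delta$ is $\Delta$ divided by its spectral gap. The relaxation time $\tau_1$ of $X$ is the reciprocal of the spectral gap of the generator. Higher eigenvalues define $\tau_k^\Delta$ and $\tau_k$ in the same way.

Section 2 gives precise definitions and three examples. Section 3 contains the two comparison theorems, followed by the planar counterexample. Section 4 discusses what remains open.

A discretisation need not inherit any ergodicity from its diffusion. For $\alpha(x)=-x^3$ the Euler scheme is transient at every step size [15]. Implicit schemes recover geometric ergodicity under conditions on the drift [6, 9], and transfers of Poincaré inequalities from diffusions to Markov chains under Hessian bounds appear in [17].

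The kernel (2) also arises outside exact simulation. It is the locally balanced proposal with square-root weights [16], and hence the jump chain of one of the processes studied in [13]. It is also a diffusion map operator [8]. The comparisons of such operators with differential operators in [3, 8] are asymptotic in the step size, for a smooth weight.

The closest result known to us concerns a different chain, the proximal sampler. In our normalisation, Theorem 4 of Chen, Chewi, Salim and Wibisono [7] bounds its relaxation time by $\tau_1+\Delta$ in every dimension. The laws met within one step of that chain are Gaussian convolutions of $\psi^2$, which inherit a Poincaré inequality. For the Quasi-EA they are products of two Gaussian convolutions of $\psi$. Proposition 1 shows that no analogue of the bound of [7] holds for the Quasi-EA in dimension two.

Our main result, Theorem 2, is that in dimension one, under $(R)$ alone,

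$$\tau_k^\Delta\le\tau_k+780\,\Delta\qquad(k\ge1,\ \Delta>0).\tag{3}$$

The drift may be discontinuous, unbounded or rapidly oscillating, and the step size need not be adapted to it.

## 2 The quasi-EA in equilibrium

Let $p_t$ be the $N(0,t)$ density, let $P_t$ be convolution with $p_t$, and set $\psi_t=P_t\psi$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R,\mathrm dx)$.

By $(R)$, the kernel (2) is defined for every $\Delta$, and $Kf=P_\Delta(f\psi)/\psi_\Delta$. It is reversible for $\nu(\mathrm dx)=\psi\psi_\Delta\,\mathrm dx$, whose mass is at most $\|\psi\|^2$. Since $\psi_\Delta\to\psi$ in $L^2$ as $\Delta\downarrow0$, the normalised measure $\bar\nu$ tends in total variation to the invariant law of $X$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and

$$N(f):=\int f\,Kf\,\mathrm d\nu=\|P_{\Delta/2}(f\psi)\|^2 .$$

In particular the spectrum of $K$ lies in $[0,1]$.

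Let $\mathcal H$ be the space of locally absolutely continuous $F$ on $\mathbb X$ with $F\psi,F'\psi\in L^2$. The energies of the diffusion and of the scheme are

$$\mathcal E(F)=\|F'\psi\|^2,$$

$$\mathcal E_\Delta(f)=\frac1\Delta\iint(f(x)-f(y))^2\psi(x)\psi(y)p_\Delta(x-y)\,\mathrm dx\,\mathrm dy=\frac2\Delta\left(\|f\|_\nu^2-N(f)\right).\tag{4}$$

**Definition 1** For $k\ge1$,

$$\tau_k=\sup_V\min_{0\ne F\in V}\frac{2\|F\psi\|^2}{\mathcal E(F)},\qquad\tau_k^\Delta=\sup_V\min_{0\ne f\in V}\frac{2\|f\|_\nu^2}{\mathcal E_\Delta(f)},$$

where $V$ ranges over the $(k+1)$-dimensional subspaces of $\mathcal H$ and of $L^2(\nu)$ respectively.

Let $0=\lambda_0\le\lambda_1\le\cdots$ be the min–max values of minus the generator of $X$, and $1=\mu_0\ge\mu_1\ge\cdots$ those of $K$. These list the eigenvalues until the essential spectrum is reached. Then $\tau_k=1/\lambda_k$ and $\tau_k^\Delta=\Delta/(1-\mu_k)$. By density, we may require $V\subset C_c^\infty(\mathbb X)$ in the definition of $\tau_k^\Delta$.

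We use Definition 1 as follows. If $\tau_k<\infty$ and $f\mapsto F$ is a linear map from a $(k+1)$-dimensional space into $\mathcal H$, then

$$2\|F\psi\|^2\le\tau_k\,\mathcal E(F)\quad\text{for some }f\ne0.\tag{5}$$

Indeed, either the map has a non-trivial kernel or its image has dimension $k+1$.

Three examples show what can be expected of a comparison.

*Example 1* For $\alpha(x)=-\theta x$ with $\theta>0$, the chain is a Gaussian autoregression with coefficient $(1+\theta\Delta)^{-1}$. Hence $\tau_1^\Delta=\tau_1+\Delta$, where $\tau_1=1/\theta$. Neither the coefficient of $\tau_k$ nor the order of the remainder in (3) can be improved.

*Example 2* For $\alpha(x)=-\tanh x$, minus the generator is unitarily equivalent to $\frac12(-\partial_x^2+1-2\operatorname{sech}^2x)$. Its spectrum is $\{0\}\cup[\frac12,\infty)$, so $\tau_1=2$. Testing $K$ with $f(x)=x$ and expanding the Gaussian kernel gives

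$$\liminf_{\Delta\to\infty}(\tau_1^\Delta-\Delta)\ge\lim_{\Delta\to\infty}\frac{\Delta N(f)}{\|f\|_\nu^2}=\frac{\int x^2\operatorname{sech}x\,\mathrm dx}{\int\operatorname{sech}x\,\mathrm dx}=\frac{\pi^2}4>\tau_1 .$$

So 780 cannot be replaced by 1, even for decreasing drifts.

*Example 3* If $\mathbb X=(0,1)$, then $K(x,\mathrm dy)\ge e^{-1/(2\Delta)}\psi(y)\,\mathrm dy/\int\psi$ for all $x\in\mathbb X$. Thus $\tau_1^\Delta\le\Delta e^{1/(2\Delta)}$ for every drift, while a high barrier makes $\tau_1$ arbitrarily large. There is therefore no converse to (3).

## 3 Two comparison results

As in other eigenvalue comparisons (see for instance [5]), we map test functions for the scheme linearly to test functions for the diffusion. The map will never increase the energy. Its error in $L^2$ is controlled partly by the energy that it saves, and this is what produces the coefficient 1 in (3).

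We first work under an auxiliary condition, which Lemma 4 will remove.

- $(S)$ $\mathbb X=\mathbb R$, $\alpha$ is smooth, and $\alpha(x)=-L\operatorname{sgn}x$ outside a compact set, for some $L>0$.

For $f\in C_c^\infty(\mathbb R)$ put

$$\alpha_s=\psi_s'/\psi_s,\qquad f_s=P_s(f\psi)/\psi_s .$$

Under $(S)$, each derivative of $\psi$ or of $f\psi$ is bounded in modulus by a multiple of $\psi$. Hence $\alpha_s$, $f_s$ and each of their derivatives are bounded, uniformly in $s\in[0,\Delta]$. Also $\psi_s(x)\le Ce^{-L|x|}$ for these $s$. These bounds justify the differentiations under the integral and the integrations by parts below.

The first lemma is a standard heat flow identity; compare [7, 12].

**Lemma 1** *Assume $(S)$, let $f\in C_c^\infty(\mathbb R)$, and put $E_s=\int f_s'^2\,\psi_s\psi_{\Delta-s}$. Then*

$$\mathcal E_\Delta(f)=\frac2\Delta\int_0^{\Delta/2}E_s\,\mathrm ds .$$

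*Proof* We have $(\partial_s-\frac12\partial_x^2)(f_s^2\psi_s)=-f_s'^2\psi_s$. So $\int f_s^2\psi_s\psi_{\Delta-s}$ has derivative $-E_s$. It equals $\|f\|_\nu^2$ at $s=0$ and $N(f)$ at $s=\Delta/2$. Now use (4). □

The next lemma passes from the weight $\psi_s\psi_{\Delta-s}$ to the weight $\psi_s^2$. It relocates the increments of a function by one step of Barker's rule [1].

**Lemma 2** *Let $\chi\in L^2(\mathbb R)$ be positive and continuous, let $t>0$, and put $m=P_t\chi$. There is a linear map $g\mapsto\tilde g$ on bounded Lipschitz functions with the following property. With $E=\int g'^2\chi m$, the number $\Sigma_1:=E-\|\tilde g'\chi\|^2$ is non-negative, and for every Schwartz function $G$,*

$$|\langle(g-\tilde g)\chi,G\rangle|\le\sqrt{160\,t\,\Sigma_1}\,\|G\|+4t\sqrt E\,\|G'\|.\tag{6}$$

*Proof* By scaling we take $t=1$. Let $\Omega=\{z:\chi(z)>m(z)/2\}$, and let $\mathbb E_z$ denote expectation over $Z\sim N(z,1)$. Define

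$$b(z,y)=1_\Omega(z)\frac{\chi(z)^2}{\chi(z)^2+\chi(y)^2},\qquad W(z,x)=\mathbb E_z\left[b(z,Z)\left(1_{\{z\le x\}}-1_{\{Z\le x\}}\right)\right],$$

$$\tilde g(x)=g(x)-\int g'(z)W(z,x)\,\mathrm dz .$$

The modulus of $W(z,x)$ is at most the Gaussian tail probability beyond $|x-z|$. The usual bounds on Mills' ratio give

$$|W(z,x)|\le\min\left\{\sqrt{\pi/2},\ |x-z|^{-1}\right\}p_1(x-z).\tag{7}$$

So $\tilde g$ is bounded. By Fubini's theorem, almost everywhere

$$\tilde g'(x)=g'(x)\left(1-\mathbb E_xb(x,Z)\right)+\int g'(z)b(z,x)p_1(x-z)\,\mathrm dz,\tag{8}$$

and so $\|\tilde g'\|_\infty\le2\|g'\|_\infty$.

*The energy.* For fixed $z$ write $u=\chi(z)/m(z)$, $v=\chi(Z)/m(z)$ and $b=b(z,Z)$. Note that $\mathbb E_zv=1$. Applying $(a_1+a_2)^2\le2a_1^2+2a_2^2$ and Jensen's inequality to (8), we get

$$\|\tilde g'\chi\|^2\le\int g'(z)^2m(z)^2\left\{2u^2(1-\mathbb E_zb)^2+2\mathbb E_z[b^2v^2]\right\}\mathrm dz .$$

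Off $\Omega$, the expression in braces is $2u^2\le u$. On $\Omega$, put $\varphi=(u-v)^2/(u^2+v^2)$ and observe that

$$2u^2(1-b)^2+2b^2v^2=\frac{2u^2v^2}{u^2+v^2}=uv(1-\varphi).$$

The expression in braces then equals $u-\sigma$, where

$$\sigma(z):=u\,\mathbb E_z[v\varphi]+2u^2\operatorname{Var}_zb .$$

Since $m^2u=\chi m$, we conclude that

$$\Sigma_1\ge\int_\Omega g'^2m^2\sigma\ge0.\tag{9}$$

*The mean displacement.* For $z\in\Omega$ let $\omega(z)=m(z)^{-1}\int\chi(x)W(z,x)\,\mathrm dx$. We claim that

$$\omega^2\le160\,\sigma .\tag{10}$$

We have $\int W(z,x)\,\mathrm dx=\mathbb E_z[b\,(Z-z)]=\operatorname{Cov}_z(b,Z)$. Together with (7), this gives

$$|\omega|\le\sqrt{\operatorname{Var}_zb}+\sqrt{\pi/2}\ \mathbb E_z|v-1| .\tag{11}$$

To bound the last term, take numbers $v\ge v_*>0$, with corresponding values $b,b_*$. We check that

$$\frac{(v-v_*)^2}{v+v_*}\le5v\varphi+20u(b-b_*)^2 .\tag{12}$$

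By homogeneity let $u=1$. If $v\notin[\frac12,2]$, then $\varphi\ge\frac15$, while the left side is at most $v$. If $v\in[\frac12,2]$, then $1+v^2\le\frac52v$, and the left side equals $(b-b_*)^2$ times

$$\frac{(1+v^2)^2}{v+v_*}\left(\frac{1+v_*^2}{v+v_*}\right)^2\le\frac{25v}4\max\left\{\frac1v,\frac54\right\}^2<20 .$$

Here we used the convexity of $(1+v_*^2)/(v+v_*)$ in $v_*\in[0,v]$. This proves (12).

Now let $v_*$ be an independent copy of the random variable $v$. By Jensen's inequality, the Cauchy–Schwarz inequality and (12),

$$(\mathbb E_z|v-1|)^2\le(\mathbb E_z|v-v_*|)^2\le2\,\mathbb E_z\frac{(v-v_*)^2}{v+v_*}\le20\,\mathbb E_z[v\varphi]+80u\operatorname{Var}_zb .$$

As $u>\frac12$, the right side is at most $80\sigma$, and also $\operatorname{Var}_zb\le2\sigma$. Since $(\sqrt2+\sqrt{40\pi})^2<160$, (10) follows from (11).

*The error.* We have

$$\langle(g-\tilde g)\chi,G\rangle=\int_\Omega g'm\,(\omega G+\rho),\qquad\rho(z):=\frac1{m(z)}\int\chi(x)(G(x)-G(z))W(z,x)\,\mathrm dx .$$

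By (9) and (10), the term containing $\omega$ is at most $\sqrt{160\Sigma_1}\|G\|$ in modulus. By (7) and $\mathbb E_zv=1$,

$$|\rho(z)|\le\sup_{x\ne z}\frac{|G(x)-G(z)|}{|x-z|},$$

a bound in which $\chi$ no longer appears. The right side is at most the larger of the two one-sided Hardy–Littlewood maximal functions of $G'$. Each of these has $L^2$ norm at most $2\|G'\|$ [10], so $\int_\Omega\rho^2\le8\|G'\|^2$. Finally $\int_\Omega g'^2m^2\le2E$, and (6) follows. □

The third lemma passes from $\psi_s^2$ to $\psi^2$. Let $\Gamma_{r,s}(x)$ be the position at time $s$ of the solution of $\dot x_q=\alpha_q(x_q)$ with $x_r=x$. Under $(S)$ these maps are smooth diffeomorphisms of $\mathbb R$. They are relatives of the heat flow transport of Kim and Milman [11], whose velocity is $-\alpha_q/2$ rather than $\alpha_q$.

**Lemma 3** *Assume $(S)$. Let $g$ be bounded and Lipschitz, and put $F_r=g\circ\Gamma_{r,s}$ for $0\le r\le s\le\Delta$. Let $G_r=P_{\Delta-r}\gamma$ with $\gamma\in C_c^\infty(\mathbb R)$. Then, in the sense of absolutely continuous functions of $r$,*

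$$\frac{\mathrm d}{\mathrm dr}\|F_r'\psi_r\|^2=3\|\alpha_rF_r'\psi_r\|^2,\tag{13}$$

$$\frac{\mathrm d}{\mathrm dr}\langle F_r\psi_r,G_r\rangle=\tfrac12\langle F_r'\psi_r,\ G_r'-3\alpha_rG_r\rangle,\tag{14}$$

$$\frac{\mathrm d}{\mathrm dr}\|F_r\psi_r\|^2=-\int\left(4\alpha_rF_rF_r'+\alpha_r^2F_r^2\right)\psi_r^2.\tag{15}$$

*Proof* The heat equation gives $\partial_q\log\psi_q=\frac12(\alpha_q'+\alpha_q^2)$. Along a trajectory $x_q=\Gamma_{r,q}(x)$ we therefore have

$$\frac{\mathrm d}{\mathrm dq}\log\frac{\Gamma_{r,q}'(x)}{\psi_q(x_q)^2}=\alpha_q'-(\alpha_q'+\alpha_q^2)-2\alpha_q^2=-3\alpha_q(x_q)^2 .$$

The substitution $y=\Gamma_{r,s}(x)$ now yields

$$\|F_r'\psi_r\|^2=\int g'(y)^2\psi_s(y)^2\exp\left\{-3\int_r^s\alpha_q(\Gamma_{s,q}(y))^2\,\mathrm dq\right\}\mathrm dy .$$

Differentiating in $r$ and undoing the substitution proves (13).

The function $F_r(x)$ is Lipschitz in $(r,x)$, with $\partial_rF_r=-\alpha_rF_r'$ almost everywhere. Hence the left sides of (14) and (15) are

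$$\int\left[-F_r'\psi_r'G_r+\tfrac12F_r(\psi_r'G_r-\psi_rG_r')'\right]\quad\text{and}\quad\int\left[-2F_rF_r'\psi_r\psi_r'+F_r^2\psi_r\psi_r''\right].$$

One integration by parts in each completes the proof. □

We now combine the three lemmas.

**Theorem 1** *Assume $(S)$ and let $\Delta>0$. There is a linear map $f\mapsto F$ from $C_c^\infty(\mathbb R)$ to $\mathcal H$ such that $\Sigma:=\mathcal E_\Delta(f)-\mathcal E(F)\ge0$ and*

$$\|f\|_\nu^2\le\|F\psi\|^2+33\,\Delta\,\mathcal E_\Delta(f)+18\sqrt{\Delta\Sigma}\ \|f\|_\nu .\tag{16}$$

*Proof* Put $N=N(f)$, $G_r=P_{\Delta-r}(f\psi)$ and $D=N-\|G_0\|^2$. For $0\le r<\Delta/2$ we have

$$\langle f_r\psi_r,G_r\rangle=N,\qquad\|G_r\|^2\le N,\qquad\|G_r'\|^2\le\frac{2D}{\Delta-2r}.\tag{17}$$

The first statement is the semigroup property. For the others, let $\kappa(\mathrm d\xi)=e^{-\Delta\xi^2/2}|\widehat{f\psi}(\xi)|^2\mathrm d\xi$, with the unitary Fourier transform, and let $y=(\Delta-2r)\xi^2/2$. Then $\kappa$ has mass $N$, and

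$$\|G_r\|^2=\int e^{-y}\,\mathrm d\kappa,\qquad\frac{\Delta-2r}2\|G_r'\|^2=\int ye^{-y}\,\mathrm d\kappa\le\int(1-e^{-y})\,\mathrm d\kappa\le D .$$

Fix $s\in[0,\Delta/2)$ and let $t=\Delta-2s$. Apply Lemma 2 with $\chi=\psi_s$ and $g=f_s$, so that $m=\psi_{\Delta-s}$ and $E=E_s$. Then apply Lemma 3 to $\tilde f_s$, and call the resulting function at time zero $F^s=\tilde f_s\circ\Gamma_{0,s}$. By (13), $\|F_r'\psi_r\|^2\le E_s$ for $r\le s$, and

$$\Sigma^s:=E_s-\mathcal E(F^s)=\Sigma_1+\Sigma_2,\qquad\Sigma_2=3\int_0^s\|\alpha_rF_r'\psi_r\|^2\,\mathrm dr .$$

From (6) and (17),

$$|N-\langle\tilde f_s\psi_s,G_s\rangle|\le\sqrt{160\,t\,\Sigma_1N}+4\sqrt t\,\sqrt{2E_sD}.$$

From (14), (17) and $\int_0^s(\Delta-2r)^{-1/2}\mathrm dr=\sqrt\Delta-\sqrt t$,

$$|\langle\tilde f_s\psi_s,G_s\rangle-\langle F^s\psi,G_0\rangle|\le\sqrt{\tfrac34s\,\Sigma_2N}+\tfrac12(\sqrt\Delta-\sqrt t)\sqrt{2E_sD}.$$

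Adding the two bounds, we obtain

$$|N-\langle F^s\psi,G_0\rangle|\le\sqrt{(160t+\tfrac34s)\,\Sigma^sN}+4\sqrt{2\Delta E_sD}.\tag{18}$$

Let $F$ be the average of $F^s$ over $s\in[0,\Delta/2)$. The functions $F^s(x)$ are jointly measurable, uniformly bounded and uniformly Lipschitz in $x$, so $F\in\mathcal H$. It depends linearly on $f$. By Lemma 1 and the convexity of $\mathcal E$, the number $\Sigma$ is at least the average of $\Sigma^s$, and so is non-negative.

The average of $160t+\frac34s$ is less than $81\Delta$. Averaging (18) with the Cauchy–Schwarz inequality therefore gives

$$|N-\langle F\psi,G_0\rangle|\le9\sqrt{\Delta\Sigma N}+4\sqrt{2\Delta\,\mathcal E_\Delta(f)D}.$$

Consequently

$$\begin{aligned}\|F\psi\|^2&\ge2\langle F\psi,G_0\rangle-\|G_0\|^2\\&\ge N+D-18\sqrt{\Delta\Sigma N}-8\sqrt{2\Delta\,\mathcal E_\Delta(f)D}\\&\ge N-18\sqrt{\Delta\Sigma N}-32\,\Delta\,\mathcal E_\Delta(f).\end{aligned}$$

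Since $N=\|f\|_\nu^2-\frac\Delta2\mathcal E_\Delta(f)\le\|f\|_\nu^2$, this proves (16). □

The constants in Theorem 1 do not depend on the drift, so $(S)$ can be removed by approximation.

**Lemma 4** *Under $(R)$ there are weights $\psi^{(j)}$ satisfying $(S)$ such that $\psi^{(j)}\to\psi$ in $L^2(\mathbb R)$ and $\limsup_j\tau_k(\psi^{(j)})\le\tau_k(\psi)$ for every $k$.*

*Proof* Fix $\varepsilon>0$ and $I=[a_-,a_+]\subset\mathbb X$. Let $\tilde\psi$ equal $\psi$ on $I$, and $\psi(a_\pm)e^{-L|x-a_\pm|}$ beyond $a_\pm$. Choosing first $I$ and then $L$ large makes $\|\tilde\psi-\psi\|\le\varepsilon$.

For $F$ in the space $\mathcal H$ of $\tilde\psi$, integration by parts gives

$$\int_{a_+}^\infty F^2\tilde\psi^2\le\frac{F(a_+)^2\psi(a_+)^2}L+\frac1{L^2}\int_{a_+}^\infty F'^2\tilde\psi^2,$$

and similarly on the left. As $\psi$ is continuous and positive on $I$, we also have $F(a_\pm)^2\le C_I\int_I(F^2+F'^2)\psi^2$. Thus, for large $L$,

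$$\|F\tilde\psi\|^2\le(1+\varepsilon)\int_IF^2\psi^2+\varepsilon\|F'\tilde\psi\|^2 .$$

Let $\bar F$ be the continuous extension of $F|_I$ by constants. Then $\int_IF^2\psi^2\le\|\bar F\psi\|^2$ and $\mathcal E(\bar F)\le\|F'\tilde\psi\|^2$. Applying (5) to $F\mapsto\bar F$ gives $\tau_k(\tilde\psi)\le(1+\varepsilon)\tau_k(\psi)+2\varepsilon$.

Finally, $\log\tilde\psi$ is uniformly continuous, and affine on each side of $I$. Convolving it with a narrow, compactly supported mollifier produces a weight satisfying $(S)$. This changes $\log\tilde\psi$ by at most $\varepsilon$, and hence $\tau_k$ by a factor of at most $e^{4\varepsilon}$. Let $\varepsilon\downarrow0$. □

**Theorem 2** (Main Comparison Theorem) *Let $\alpha$ be locally integrable on the open interval $\mathbb X$, and assume $(R)$. Then for all $\Delta>0$ and $k\ge1$:*

*(i) $\tau_k^\Delta\le\tau_k+780\,\Delta$;*

*(ii) if $\alpha$ is non-increasing, $\tau_k^\Delta\le\tau_k+2\Delta$.*

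*Remark 1* The proof of (i) uses only the continuity of $A$. It therefore covers the diffusions defined by $\mathcal E$ whose drift is the distributional derivative of a continuous function.

*Proof* We may assume $\tau_k<\infty$. Fix a $(k+1)$-dimensional space $V\subset C_c^\infty(\mathbb X)$.

(i) Suppose first that $(S)$ holds, and put $\Lambda=\frac12\tau_k+162\Delta$. By (5), some non-zero $f\in V$ has an image $F$ under Theorem 1 with

$$\|F\psi\|^2\le\Lambda\,\mathcal E(F)=\Lambda\left(\mathcal E_\Delta(f)-\Sigma\right).$$

Insert this in (16), together with

$$18\sqrt{\Delta\Sigma}\,\|f\|_\nu\le\Lambda\Sigma+\frac{81\Delta}\Lambda\|f\|_\nu^2 .$$

The terms in $\Sigma$ cancel, and we are left with

$$\|f\|_\nu^2\le\frac{\Lambda(\Lambda+33\Delta)}{\Lambda-81\Delta}\,\mathcal E_\Delta(f)=\left(\Lambda+114\Delta+\frac{81\cdot114\,\Delta^2}{\Lambda-81\Delta}\right)\mathcal E_\Delta(f).$$

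Since $\Lambda-81\Delta\ge81\Delta$, the bracket is at most $\Lambda+228\Delta$. Hence

$$2\|f\|_\nu^2\le(\tau_k+780\Delta)\,\mathcal E_\Delta(f).\tag{19}$$

In general, apply (19) to the weights of Lemma 4. Normalise the resulting elements of $V$ in the supremum norm, and pass to a convergent subsequence. Both $\|f\|_\nu^2=\langle f^2\psi,P_\Delta\psi\rangle$ and $N(f)$ are continuous in $(f,\psi)\in V\times L^2$. So (19) holds for $\psi$ and some non-zero $f\in V$. Taking the supremum over $V$ proves (i).

(ii) Put $t=\Delta/2$. We first show, without using monotonicity, that some non-zero $f\in V$ satisfies

$$2N(f)\le(\tau_k+\Delta)\,\|f_t'\psi_t\|^2 .\tag{20}$$

Under $(S)$, apply Lemma 3 with $s=t$ and $g=f_t$. Let $Q(r)=\|F_r\psi_r\|^2/\|F_r'\psi_r\|^2$. The map $f\mapsto F_0$ is injective, so by (5) we can choose $f\ne0$ with $0<Q(0)\le\tau_k/2$. By (13) and (15),

$$\begin{aligned}\|F_r'\psi_r\|^2\,\frac{\mathrm dQ}{\mathrm dr}&=-\int\left[(\alpha_rF_rF_r'+\alpha_r^2F_r^2)+3(\alpha_rF_rF_r'+Q\alpha_r^2F_r'^2)\right]\psi_r^2\\&\le\int\left[\frac{F_r'^2}4+\frac{3F_r^2}{4Q}\right]\psi_r^2=\|F_r'\psi_r\|^2 .\end{aligned}$$

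Thus $Q(t)\le\tau_k/2+t$, which is (20).

The limiting argument of (i) extends (20) to all weights satisfying $(R)$. Indeed, along the approximating sequence $f_t$ converges pointwise and boundedly, so $f_t'\psi_t=(P_t(f\psi))'-f_t\psi_t'$ converges in $L^2$.

Now let $\alpha$ be non-increasing, and let $Y$ have density proportional to $\psi(y)p_t(y-z)$. As $\psi$ is log-concave, the Brascamp–Lieb inequality [4] gives $\operatorname{Var}Y\le t$. Since $f_t'(z)=\operatorname{Cov}(f(Y),Y)/t$, it follows that $f_t'(z)^2\le\operatorname{Var}f(Y)/t$. Integrating against $\psi_t^2$,

$$\|f_t'\psi_t\|^2\le\frac1t\left(\langle P_t(f^2\psi),\psi_t\rangle-N(f)\right)=\mathcal E_\Delta(f).$$

With (20) and (4) this gives $2\|f\|_\nu^2\le(\tau_k+2\Delta)\mathcal E_\Delta(f)$. □

In particular, a spectral gap for the diffusion makes the scheme geometrically ergodic at every step size.

**Corollary 1** *Under the hypotheses of Theorem 2(i), suppose that $\tau_1<\infty$. Then for all $\Delta>0$, $x\in\mathbb X$ and $n\ge0$,*

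$$\|K^{n+1}(x,\cdot)-\bar\nu\|_{\mathrm{TV}}\le\frac{\|\psi\|}{\Delta^{1/4}\psi_\Delta(x)}\exp\left\{-\frac{n\Delta}{\tau_1+780\Delta}\right\}.$$

*Proof* On an interval $J$ of length $\sqrt\Delta$ we have $\psi_\Delta\ge(2\pi e\Delta)^{-1/2}\int_J\psi$, so $\int_J\psi/\psi_\Delta\le\sqrt{2\pi e\Delta}$. Tiling the line by such intervals, starting from $x$, gives

$$\int p_\Delta(y-x)^2\frac{\psi(y)}{\psi_\Delta(y)}\,\mathrm dy\le\frac{\sqrt{2\pi e\Delta}}{\pi\Delta}\sum_{j\ge0}e^{-j^2}\le\frac2{\sqrt\Delta}.$$

The density of $K(x,\cdot)$ with respect to $\bar\nu$ therefore has squared $L^2(\bar\nu)$ norm at most $2\|\psi\|^2/(\sqrt\Delta\,\psi_\Delta(x)^2)$. Each further step contracts its $L^2(\bar\nu)$ distance from 1 by the factor $\mu_1\le e^{-\Delta/\tau_1^\Delta}$. The total variation distance is at most half of this distance, and Theorem 2 applies. □

The kernel (2) and both relaxation times also make sense in $\mathbb R^d$ when $\alpha=\nabla A$. There the comparison fails even qualitatively.

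**Proposition 1** *There is a smooth $A:\mathbb R^2\to\mathbb R$ with $\int e^{2A}<\infty$ such that $\tau_1<\infty$, but $\tau_1^\Delta=\infty$ for every $\Delta>0$.*

*Proof* Let $q(x)=\sqrt{1+x^2}$ and $I_j=[4^j,2\cdot4^j]$ for $j\ge1$. Put $\beta=q-q(2\cdot4^j)$ on $I_j$. The gaps between these intervals have lengths comparable to those of the intervals. So $\beta$ extends to a smooth function on $\mathbb R$ which is bounded above and has bounded derivative. Then $w=e^{2\beta}$ and $w'$ are bounded. Define

$$A(x,y)=-q(x)-\beta(x)-\frac{y^2}{2w(x)^2}.$$

Under the law proportional to $e^{2A}$, the coordinate $x$ has density proportional to $e^{-2q}$, and $y=w(x)\eta$ with $\eta\sim N(0,\frac12)$ independent of $x$. The law of $x$ is a bounded perturbation of a Laplace law, so it satisfies a Poincaré inequality. For $F\in C_c^\infty(\mathbb R^2)$ and $\bar F(x)=\mathbb E[F\mid x]$,

$$\operatorname{Var}(F\mid x)\le\tfrac12w^2\,\mathbb E\left[|\nabla F|^2\mid x\right],$$

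$$\bar F'(x)^2=\mathbb E\left[\partial_xF+w'\eta\,\partial_yF\mid x\right]^2\le\left(1+\tfrac12w'^2\right)\mathbb E\left[|\nabla F|^2\mid x\right].$$

Decomposing the variance gives $\operatorname{Var}F\le C\,\mathbb E|\nabla F|^2$. Hence $\tau_1<\infty$.

Now fix $\Delta$ and put $\bar\psi=e^{\beta-q}$. In the stationary law of two successive states of the Quasi-EA, integrate out the second coordinates. The first coordinates $(x_0,x_1)$ have density proportional to

$$\frac{\bar\psi(x_0)\,\bar\psi(x_1)\,p_\Delta(x_0-x_1)}{\sqrt{\Delta+w(x_0)^2+w(x_1)^2}} .$$

The denominator lies between two positive constants. The function $\log\bar\psi$ is Lipschitz, and $\bar\psi$ equals a constant $c_j$ on $I_j$. For $h_j(x,y)=\operatorname{dist}(x,\mathbb R\setminus I_j)$ it follows that

$$\|h_j\|_\nu^2\ge c\,c_j^2|I_j|^3,\qquad\mathcal E_\Delta(h_j)\le C\,c_j^2|I_j|\int z^2e^{C|z|}p_\Delta(z)\,\mathrm dz,$$

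with $c,C>0$ independent of $j$. Since $\bar\nu(I_j\times\mathbb R)\to0$, centring $h_j$ changes its norm by a factor tending to 1. The ratio of energy to variance thus tends to zero, and $K$ has no spectral gap. □

## 4 Conclusion

For a positive recurrent scalar diffusion of the form (1), dropping the rejection step of EA lengthens each relaxation time by at most a fixed number of steps, whatever the drift. The reason lies in the weight $\psi(x)\psi(y)$ that the Quasi-EA gives to a transition. It is at least the harmonic mean of $\psi(x)^2$ and $\psi(y)^2$, which governs the energy in Lemma 2. It is also at most their arithmetic mean, which governs the invariant mass. In the plane this is not enough, because a ridge much narrower than $\sqrt\Delta$ is seen through $\int\psi^2\,\mathrm dy$ by the diffusion and through $(\int\psi\,\mathrm dy)^2$ by the scheme.

Our bounds concern convergence to the scheme's own invariant law $\bar\nu$, and they assume that (2) is sampled exactly. The size of the bias and the cost of a step still depend on the drift.

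We have not optimised the constants. By Example 2 and Theorem 2, the best constant in (3) lies in $(1,780]$, and in $(1,2]$ for non-increasing drifts. Its exact value remains open in both cases.
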